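# Approximating the Robust Bayesian Recourse: An Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Bayesian recourse of Nguyen et al. (2022) minimizes a worst-case posterior odds ratio built from $n$ labelled samples. We determine how well this non-convex problem can be solved in the worst case, when the ambiguity radii are fixed multiples of the bandwidth $\sigma$. Suppose that the samples lie in a Euclidean ball of radius $r$, and that the feasible set is a convex subset of a concentric $\ell_q$-ball of radius $\delta$, $1\le q\le2$, with an efficient projection. For every $\rho\ge2$, we give a randomized $\rho$-approximation whose running time is $2^{O(T)}$ times a polynomial in the input length and $(r+\delta)/\sigma$, where
$$T=\Big(\frac{r\delta}{\sigma^2\sqrt{\log\rho}}\Big)^{q}.$$
The exponent depends on neither the dimension nor $n$. Under the randomized Gap Exponential Time Hypothesis, it is optimal up to a constant factor whenever $\log\rho=o(T)$. We also show that polynomial time suffices for ratio $O(n)$, while ratio $n^{1-\eta}$ is NP-hard for every $\eta>0$. Both lower bounds use adversarially placed samples, and both hold for a linear classifier.

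## 1 Introduction

A person who is refused a loan by a classifier may ask what they should change in order to be accepted. An answer to this question is called a recourse (Ustun et al., 2019). Acting on it takes time, and the classifier may be retrained meanwhile. This has motivated recourses that remain valid under model shifts (Upadhyay et al., 2021).

Nguyen et al. (2022) proposed a method that needs no linear surrogate of the classifier. They sample points near the decision boundary and fit a Gaussian mixture to each predicted class. They then minimize the worst-case odds of rejection over Wasserstein neighborhoods of the two mixtures. Their main theorems reduce one evaluation of this objective to $n$ two-dimensional problems. The outer minimization is left to projected gradient descent, with no bound on the suboptimality of the result. We ask how far the tractability of the inner problem extends to the outer one.

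Existing complexity results do not settle this question. Counterfactual explanations are hard to compute or approximate for several model classes, as surveyed and extended by Artelt et al. (2025). Checking their robustness is NP-hard for neural networks (Marzari et al., 2024). In these results the difficulty comes from the classifier. For linear models, optimal robust recourses under bounded parameter shifts can be computed efficiently (Kayastha et al., 2024).

The mode of a single Gaussian kernel density estimate can be approximated in quasi-polynomial time (Lee et al., 2021; Luo et al., 2023), but those guarantees do not cover ratios. Without ambiguity, the log-odds is a difference of log-sum-exp functions. Calafiore et al. (2020) minimize such functions by difference-of-convex programming, which is a local method. In the same special case, Maurey's sparsification (see Barman, 2015) yields a constant ratio over an $\ell_1$-ball in $\mathbb R^p$ after $p^{O(1+\kappa^2)}$ evaluations, where $\kappa=r\delta/\sigma^2$. We know of no earlier global guarantee or lower bound for the robust problem.

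**Contributions.** Throughout, the ambiguity radii are fixed multiples of $\sigma$, possibly zero. The feasible set is convex and admits an efficient projection. Polynomial factors may depend on $(r+\delta)/\sigma$.

- In Section 3, we show that the robust log-odds is, up to a bounded error, a minimum of convex functions indexed by weights on the favorable samples. This gives ratio $O(n)$ in polynomial time. Suitable random weights give any ratio $\rho\ge2$ in time $\exp(O((\kappa/\sqrt{\log\rho})^q))$ times a polynomial, for $\ell_q$ costs with $1\le q\le 2$.
- In Section 4, we prove that ratio $n^{1-\eta}$ is NP-hard. Under randomized Gap-ETH, we prove that the exponent above is optimal whenever $\log\rho$ is of smaller order than it. Both results concern worst-case samples.
- The two sections together locate a threshold. For the $\ell_1$ cost used by Nguyen et al. (2022), a constant ratio is attainable in polynomial time when $\kappa$ is logarithmic in the instance size. Under Gap-ETH, no faster growth of $\kappa$ can be allowed.

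**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. Logarithms are natural. A standard Laplace variable has density $e^{-|g|}/2$. The constants $c,C$ and those hidden in $O(\cdot)$ may depend on $\varepsilon_0/\sigma$, $\varepsilon_1/\sigma$ and the constants of Hypothesis 4.2. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

## 2 Approximate Bayesian Recourse

We place the boundary point at the origin of $\mathbb R^p$, $p\ge2$. An instance consists of the following data:

- samples $\hat x_1,\dots,\hat x_n$ with $\|\hat x_i\|\le r$, split into nonempty index sets $\mathcal I_0$ (unfavorable) and $\mathcal I_1$ (favorable), with $N_1=|\mathcal I_1|$;
- a bandwidth $\sigma>0$ and ambiguity radii $\varepsilon_0,\varepsilon_1\ge0$;
- a nonempty compact convex set $\mathbb X\subseteq\{x:\|x\|_q\le\delta\}$, where $q\in[1,2]$.

Each sample carries the Gaussian $\mathcal N(\hat x_i,\sigma^2I)$. An adversary may replace each component of class $y$ by any Gaussian that is within type-2 Wasserstein distance $\varepsilon_y$ and has covariance $\succeq\sigma^2I$. The objective $F(x)$ is the largest posterior odds of the unfavorable class that the adversary can produce at $x$. The worst-case favorable posterior probability is thus $1/(1+F(x))$.

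Dividing all lengths by $\sigma$ leaves $F$ unchanged, so **we take $\sigma=1$ from now on**. Our starting point is the following formula.

**Proposition 2.1** (Nguyen et al., 2022, Theorems 5.1 and 5.2). *We have*
$$F(x)=\frac{\sum_{i\in\mathcal I_0}\exp(-\varphi_0(\|x-\hat x_i\|))}{\sum_{i\in\mathcal I_1}\exp(-\varphi_1(\|x-\hat x_i\|))},$$
*where*
$$\varphi_0(t)=\min_{\substack{a\ge0,\ d\ge1\\ a^2+(d-1)^2\le\varepsilon_0^2}}\ \log d+\frac{(t-a)^2}{2d^2},$$
$$\varphi_1(t)=\max_{\substack{a\ge0,\ d\ge1\\ a^2+p(d-1)^2\le\varepsilon_1^2}}\ \log d+\frac{(t+a)^2}{2d^2}+(p-1)\log\bigg(1+\sqrt{\frac{\varepsilon_1^2-a^2-(d-1)^2}{p-1}}\bigg).$$

**Definition 2.2** (Approximate recourse). Let $x^\star$ minimize $F$ over $\mathbb X$, and let $F^\star=F(x^\star)$. A *$\rho$-approximate recourse* is a point $x\in\mathbb X$ with $F(x)\le\rho F^\star$. The *scale* of the instance is $\kappa=r\delta$, which is $r\delta/\sigma^2$ in the original units.

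**Computational model.** The *size* $\Lambda$ of an instance is its encoding length plus $\lceil r+\delta\rceil$. Polynomial time means polynomial in $\Lambda$. We assume that Euclidean projection onto $\mathbb X$ takes polynomial time. Our algorithms count arithmetic operations and scalar random draws. Because $\Lambda$ includes $r+\delta$, our lower bounds do not rely on exponentially large numbers.

**Remark 2.3** (KDE-Bayesian recourse). If $\varepsilon_0=\varepsilon_1=0$, then $\varphi_0(t)=\varphi_1(t)=t^2/2$, and $F$ is a ratio of Gaussian kernel sums. All our results include this case.

## 3 Computation

### 3.1 Guarantees and Routines

Let $\omega=1+\varepsilon_1/\sqrt p$. Our first guarantee holds at every scale.

**Theorem 3.1** (Linear ratio). *A $2\omega N_1$-approximate recourse can be found deterministically in polynomial time.*

The second guarantee trades time for accuracy.

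**Theorem 3.2** (Dimension-free exponent). *For every $\rho\ge2$, a randomized algorithm finds a $\rho$-approximate recourse with probability at least $2/3$ in time*
$$\exp\Big(C\big(\kappa/\sqrt{\log\rho}\big)^q\Big)\cdot\Lambda^{C}.$$

For the $\ell_1$ cost and constant $\rho$, the time is $e^{O(\kappa)}\Lambda^{O(1)}$. For comparison, the experiments of Nguyen et al. (2022) use $\sigma=1$ and $r=0.2$, so that $\kappa=\delta/5$.

**Numerical routines.** Fixing $d=1$ in the definition of $\varphi_1$ gives the function $\tilde\varphi(t)=t^2/2+\psi(t)$, where
$$\psi(t)=\max_{0\le a\le\varepsilon_1}\ ta+\frac{a^2}{2}+(p-1)\log\bigg(1+\sqrt{\frac{\varepsilon_1^2-a^2}{p-1}}\bigg).$$
For a probability vector $w$ on $\mathcal I_1$, define
$$J_w(x)=\log\sum_{i\in\mathcal I_0}e^{-\varphi_0(\|x-\hat x_i\|)}+\sum_{i\in\mathcal I_1}w_i\big(\tilde\varphi(\|x-\hat x_i\|)+\log w_i\big).$$
Both algorithms generate a list of weight vectors, minimize each $J_w$ over $\mathbb X$, and return the minimizer with the smallest value of $F$. Theorem 3.1 uses the $N_1$ point masses. Theorem 3.2 uses independent runs of the following procedure.

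> **Algorithm 1** (Random weights with tolerance $\eta>0$). Set
> $$L=1+\frac{16\varepsilon_1^2}{\eta},\quad \lambda=\frac{\min\{\eta,\sqrt\eta\}}{16},\quad \tau=\frac{\lambda}{4Lr},\quad \zeta=\frac{\eta}{16L},\quad b_{ik}=\frac{\lambda|\hat x_{ik}|}{r}.$$
> All draws below are independent.
>
> 1. Draw $\ell$ uniformly from $\mathcal I_1$. Let $S=\{k\in[p]:b_{\ell k}>1\}$.
> 2. For $k\in[p]$, draw $U_k$ uniformly from $(0,1)$ and set $\theta_k=U_k^{1/4}/\max\{1,b_{\ell k}\}$. Keep the samples in $\mathcal K=\{i\in\mathcal I_1:\theta_kb_{ik}\le1\text{ for all }k\}$. This set contains $\ell$.
> 3. Draw standard Laplace variables $h_k$ for $k\in S$ and $g_k$ for $k\in[p]$. Set $h_k=0$ for $k\notin S$, and set $y_k=\tau(h_k+\theta_kg_k)$.
> 4. Draw $\xi$ uniformly from $[0,\delta^2+\zeta]$. Set $t_i=\max\{0,\ \xi-2\langle y,\hat x_i\rangle+\|\hat x_i\|^2\}^{1/2}$.
> 5. Output $w_i\propto\mathbf 1[i\in\mathcal K]\,e^{-\tilde\varphi(t_i)}$.

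### 3.2 Sketch of Proofs

Let $w^\star$ be the probability vector on $\mathcal I_1$ with $w^\star_i\propto\exp(-\tilde\varphi(\|x^\star-\hat x_i\|))$. The first step shows that it suffices to guess $w^\star$ approximately.

**Lemma 3.3** (Hidden convexity). *Each $J_w$ is convex. If $\bar x$ minimizes $J_w$ over $\mathbb X$ up to an additive error $\vartheta$, then*
$$F(\bar x)\le\omega\exp\big(\mathrm{KL}(w\|w^\star)+\vartheta\big)F^\star.$$
*For fixed $\vartheta>0$, one can find such a point, and evaluate $\log F$ up to error $\vartheta$, in polynomial time.*

The variational bound behind $J_w$ is classical. It underlies condensation in geometric programming (Avriel and Williams, 1970) and is a standard instance of the convex–concave procedure (Yuille and Rangarajan, 2003). Convexity survives the robustification because the adversary cannot shrink a covariance below $\sigma^2I$.

The second step bounds the probability of a good guess.

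**Proposition 3.4** (Random weights). *The output of Algorithm 1 satisfies $\mathrm{KL}(w\|w^\star)\le\eta$ with probability at least $e^{-2\Gamma}/4$, where*
$$\Gamma=\log N_1+\log(1+\delta^2/\zeta)+2(4L\kappa/\lambda)^q+2\lambda^2.$$

The vector $y$ is a guess for $x^\star$, and $\xi$ is a guess for $\|x^\star\|^2$. We compare the algorithm with an experiment in which $y$ is centered at $x^\star$. This change of measure costs about $\|x^\star/\tau\|_q^q$ in relative entropy. Shifting a prior in this way is familiar from Bayesian regret bounds (Kakade and Ng, 2004). The stability of Laplace noise under $\ell_1$ shifts is the basis of the mechanism of Dwork et al. (2006).

Laplace noise alone does not give the bound for large $\rho$, because its exponential moments diverge at the required scale. Step 2 repairs this by discarding every sample on which the noise is too heavy. The discarding costs only $\lambda^2$ in expected relative entropy, which is why no logarithm of $n$ or $p$ multiplies the main term of the exponent. Full proofs are in Appendix A.

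## 4 Lower Bounds

### 4.1 Limits on the Ratio and on the Running Time

In this section, $q\in[1,2]$ and $\varepsilon_0,\varepsilon_1\ge0$ are arbitrary fixed rationals. Call an instance *simple* if $\sigma=\delta=1$, the set $\mathbb X$ is the whole unit $\ell_q$-ball, and one coordinate equals $+1$ on all favorable samples and $-1$ on all unfavorable ones. The labels of a simple instance come from a linear classifier through the origin.

**Theorem 4.1** (Hardness of the ratio). *Fix $\eta\in(0,1/2)$. It is NP-hard to find an $n^{1-\eta}$-approximate recourse, even on simple instances. For $q=1$, it is NP-hard to distinguish simple instances with $F^\star\le n^{-1/2+\eta}$ from those with $F^\star\ge n^{1/2-\eta}$.*

Thus the power of $n$ in Theorem 3.1 is optimal unless P = NP. For the $\ell_1$ cost, it is even hard to tell whether the best worst-case favorable posterior probability is close to one or close to zero.

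The lower bound on the running time uses the following standard hypothesis.

**Hypothesis 4.2** (Randomized Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). There are constants $c_0,\gamma,D>0$ with the following property. Consider 3-CNF formulas with $m$ variables and at most $Dm$ clauses. No bounded-error randomized algorithm with running time $O(2^{c_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

**Theorem 4.3** (Optimality of the exponent). *Assume Hypothesis 4.2. There is $c>0$ such that the following holds for every polynomial-time computable integer function $\rho(T)\ge2$ with $\log\rho(T)=o(T)$. No randomized algorithm, given an integer $T$ and a simple instance with*
$$\big(\kappa/\sqrt{\log\rho(T)}\big)^q\le T,$$
*finds a $\rho(T)$-approximate recourse with probability at least $2/3$ in time $2^{cT}\mathrm{poly}(\Lambda)$.*

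Theorem 3.2 solves the same problem in time $2^{O(T)}\mathrm{poly}(\Lambda)$. In particular, the two theorems determine the range of scales that polynomial time can handle.

**Corollary 4.4** (Threshold). *Fix $\rho\ge2$. A $\rho$-approximate recourse can be found in randomized polynomial time when $\kappa=O((\log\Lambda)^{1/q})$. Under Hypothesis 4.2, this is impossible on the class of instances with $\kappa\le f(\Lambda)(\log\Lambda)^{1/q}$, for any function $f(\Lambda)\to\infty$.*

### 4.2 Sketch of Proofs

For $K\ge1$, a *$K$-bounded exponential ratio* is a function on $\mathbb R^m$ of the form
$$G(z)=\frac{\sum_j\exp(\langle v_j,z\rangle-c_j)}{\sum_i\exp\langle u_i,z\rangle},\qquad\|u_i\|,\|v_j\|\le K,\quad 0\le c_j\le K^2.$$
Every such function can be embedded in a recourse problem, whatever the ambiguity radii.

**Lemma 4.5** (Embedding). *Given a $K$-bounded exponential ratio $G$, one can construct a simple instance with two samples per term of $G$ and with $\kappa=O(K)$, together with a number $\Theta>0$, such that*
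$$C^{-1}\Theta\inf_{z\in\mathbb R^m}G(z)\ \le\ F^\star\ \le\ C\,\Theta\min_{\|z\|_q\le1}G(z).\tag{1}$$
*The construction time and the size $\Lambda$ are polynomial in $K$ and the description length of $G$.*

*If $q=1$ and the bound on $\kappa$ is dropped, one can prescribe any value $\Theta\ge1$. The time and size are then also polynomial in $\log\Theta$.*

It remains to construct hard exponential ratios. The first construction encodes independent sets, which Désir et al. (2022) also used to prove hardness for mixtures of logit models.

**Proposition 4.6** (Graphs). *Given a graph with $m\ge3$ vertices and independence number $\alpha$, one can construct in polynomial time a $(3m^3\log m)$-bounded exponential ratio with $3m+1$ terms such that*
$$\frac1{2e\alpha m}\le\inf_{z\in\mathbb R^m}G(z)\le\min_{\|z\|_1\le1}G(z)\le\frac2{\alpha m}.$$

This construction confines $z$ to a cube by steep penalties, which makes $K$ too large for Theorem 4.3. The second construction replaces the penalties by a Cauchy–Schwarz inequality. It amplifies the gap by sampling repeated tests, in the manner of randomized graph products (Berman and Schnitger, 1992).

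**Proposition 4.7** (Formulas). *Consider $M$ clauses on $m$ variables. Suppose that each clause is assigned a scope of three distinct variables containing those it depends on, and that each variable lies in at most $D$ scopes. Let $1\le t\le\gamma M/(6D)$ be an integer.*

*In randomized time $e^{O(t)}\mathrm{poly}(m)$, one can construct an $O(\sqrt t\,m^{1/q})$-bounded exponential ratio $G$ and a number $\bar E>0$ with the following properties.*

1. *If the formula is satisfiable, then $\min_{\|z\|_q\le1}G(z)\le2e^{\gamma t/8}/\bar E$.*
2. *If every assignment violates at least $\gamma M$ clauses, then $\inf_{z\in\mathbb R^m}G(z)\ge\sqrt2\,e^{\gamma t/4}/\bar E$ with probability at least $1-e^{-m}$.*

Taking $t\asymp\log\rho$ gives a gap larger than $\rho$ with $(\kappa/\sqrt{\log\rho})^q=O(m)$. Full proofs are in Appendix B.

**Conclusions.** For fixed relative ambiguity radii, the worst-case cost of approximating the robust Bayesian recourse is governed by $r\delta/\sigma^2$, and the dimension enters only polynomially. Our lower bounds concern the odds objective. They do not say that a merely valid recourse is hard to find, and they do not cover samples drawn uniformly from a ball. That average-case question remains open, as does the optimal dependence on $\rho$ as $\rho\to1$. We have not optimized constants and make no claim about practical speed.

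## A Proofs of Section 3

**Proof of Lemma 3.3.** Add $\|x\|^2/2$ to the first term of $J_w$ and subtract it from the second. The first term becomes a log-sum-exp of the functions $\|x\|^2/2-\varphi_0(\|x-\hat x_i\|)$, which are convex by Lemma C.1(i). The second becomes an affine function plus $\sum_iw_i\psi(\|x-\hat x_i\|)$, which is convex by Lemma C.1(ii). Hence $J_w$ is convex.

Let $\tilde F$ be $F$ with $\varphi_1$ replaced by $\tilde\varphi$. Lemma C.1(ii) gives $\tilde F\le F\le\omega\tilde F$. With $w^x_i\propto\exp(-\tilde\varphi(\|x-\hat x_i\|))$, we have the identity
$$J_w(x)=\log\tilde F(x)+\mathrm{KL}(w\|w^x).$$
Therefore
$$\log\frac{F(\bar x)}\omega\le J_w(\bar x)\le J_w(x^\star)+\vartheta\le\log F^\star+\mathrm{KL}(w\|w^\star)+\vartheta.$$

The problems defining $\varphi_0$, $\varphi_1$ and $\psi$ have at most two variables and bounded domains. Their objectives are $\frac12$-Hölder with polynomially bounded constants. Grid search therefore solves them to any inverse-polynomial accuracy, which evaluates $\log F$ and $J_w$.

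Each convex function used above is a maximum of explicit convex functions. A subgradient of a near-maximizing member is an approximate subgradient of the maximum. Since $J_w$ is $O(1+r+\delta)$-Lipschitz near $\mathbb X$, the projected subgradient method reaches error $\vartheta$ in polynomial time. ∎

**Proof of Proposition 3.4.** Let $\mathbb P$ be the law of $(\ell,\theta,h,g,\xi)$ in Algorithm 1. Define a second law $\mathbb P^\star$ as follows. Draw $\ell$ from $w^\star$, and draw $\theta$ given $\ell$ as in the algorithm. With fresh independent standard Laplace variables $h'_k$ and $g'_k$, set
$$h_k=\frac{x_k^\star}\tau+h'_k\quad(k\in S),\qquad g_k=g'_k+\frac{x^\star_k/\tau-h_k}{\theta_k}\quad(k\in[p]).$$
As before, $h_k=0$ for $k\notin S$. Draw $\xi$ independently and uniformly from $[\|x^\star\|^2,\|x^\star\|^2+\zeta]$. This interval lies in $[0,\delta^2+\zeta]$ because $\|x^\star\|\le\|x^\star\|_q\le\delta$.

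Under $\mathbb P^\star$ we have
$$y_k=x^\star_k+\tau\theta_kg'_k.\tag{2}$$
We will repeatedly use that $\sum_kb_{ik}^2\le\lambda^2$ for every $i$.

*Step 1: the change of measure.* We show that $\mathrm{KL}(\mathbb P^\star\|\mathbb P)\le\Gamma$. A standard Laplace law shifted by $\mu$ has divergence
$$|\mu|+e^{-|\mu|}-1\le\min\{|\mu|,\mu^2/2\}\le|\mu|^q$$
from the unshifted law. In the chain rule, the variables contribute as follows.

- The index $\ell$ contributes at most $\log N_1$, the vector $\theta$ contributes zero, and $\xi$ contributes $\log(1+\delta^2/\zeta)$.
- For $k\in S$, the variable $h_k$ contributes at most $|x_k^\star/\tau|^q$.
- For $k\notin S$, the variable $g_k$ contributes at most $|x^\star_k/\tau|^q\,\mathbb E U_k^{-q/4}\le2|x^\star_k/\tau|^q$.
- For $k\in S$, the variable $g_k$ is shifted by $-h'_k/\theta_k$. It contributes at most $\mathbb E|h'_k|\cdot b_{\ell k}\,\mathbb EU_k^{-1/4}=\frac43b_{\ell k}\le2b_{\ell k}^2$.

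For every $\ell$, the last three items sum to at most $2(\delta/\tau)^q+2\lambda^2$. Since $\delta/\tau=4L\kappa/\lambda$, the claim follows.

*Step 2: the discarded samples.* Let $\mathbb Q$ be the law of $(U_1^{1/4},\dots,U_p^{1/4})$, and regard $\mathcal K$ as a function of $\theta$. Since $4\log b\le b^2$ for $b\ge1$,
$$\pi_i:=\mathbb Q(i\in\mathcal K)=\prod_k\max\{1,b_{ik}\}^{-4}\ge e^{-\lambda^2}.$$
The law of $\theta$ given $\ell$ is exactly $\mathbb Q$ conditioned on $\ell\in\mathcal K$. Under $\mathbb P^\star$, the density of $\theta$ with respect to $\mathbb Q$ is therefore
$$Y(\theta)=\sum_{i\in\mathcal K}\frac{w^\star_i}{\pi_i}\le e^{\lambda^2}w^\star(\mathcal K).$$
The quantity $\mathbb E^\star\log Y$ is a Kullback–Leibler divergence, so it is nonnegative. Hence
$$\mathbb E^\star\log\frac1{w^\star(\mathcal K)}\le\lambda^2.\tag{3}$$

*Step 3: the noise on a kept sample.* Work under $\mathbb P^\star$, condition on $(\ell,\theta)$, and fix $i\in\mathcal K$. Put
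$$Z_i=\tilde\varphi(\|x^\star-\hat x_i\|)-\tilde\varphi(t_i),\qquad V_i=L\langle y-x^\star,\hat x_i\rangle,\qquad\Delta_i=\big|t_i^2-\|x^\star-\hat x_i\|^2\big|.$$
Then $\Delta_i\le\zeta+2|V_i|/L$, and the two arguments of $\tilde\varphi$ differ by at most $\sqrt{\Delta_i}$. Since $\psi$ is $\varepsilon_1$-Lipschitz, the AM–GM inequality gives
$$|Z_i|\le\frac{\Delta_i}2+\varepsilon_1\sqrt{\Delta_i}\le\frac\eta{32}+\frac{L\Delta_i}2\le\frac\eta{16}+|V_i|.\tag{4}$$

By (2), $V_i=\sum_ke_kg'_k$ with coefficients $|e_k|=\theta_kb_{ik}/4$. These satisfy $|e_k|\le1/4$ because $i\in\mathcal K$, and $\sum_ke_k^2\le\lambda^2/16$ because $\theta_k\le1$. It follows that
$$\mathbb E^\star|V_i|\le\Big(2\sum_ke_k^2\Big)^{1/2}\le\frac\lambda2,\qquad\mathbb E^\star e^{\pm2V_i}=\prod_k\frac1{1-4e_k^2}\le e^{\lambda^2/3}.$$
The inequality $e^{|v|}\le2\cosh v-1+|v|$ now yields
$$\mathbb E^\star e^{2|V_i|}\le2e^{\lambda^2/3}-1+\lambda\le e^{\lambda^2+\lambda}.\tag{5}$$

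*Step 4: conclusion.* Let $w'$ be $w^\star$ conditioned on $\mathcal K$. Then $w_i\propto w'_ie^{Z_i}$, and
$$\mathrm{KL}(w\|w^\star)=\mathrm{KL}(w\|w')+\log\frac1{w^\star(\mathcal K)}.$$
Two applications of Jensen's inequality give
$$\begin{aligned}\mathrm{KL}(w\|w')&=\sum_iw_iZ_i-\log\sum_iw_i'e^{Z_i}\\&\le\log\sum_iw'_ie^{2Z_i}-2\log\sum_iw'_ie^{Z_i}\\&\le\log\sum_iw'_ie^{2|Z_i|}+2\sum_iw'_i|Z_i|.\end{aligned}$$
The vector $w'$ is determined by $\theta$. By Step 3 and the concavity of the logarithm, the last line has conditional expectation at most $\eta/4+\lambda^2+2\lambda$. Adding (3), we obtain
$$\mathbb E^\star\,\mathrm{KL}(w\|w^\star)\le\frac\eta4+2\lambda^2+2\lambda\le\frac\eta2.$$

By Markov's inequality, the event $\mathcal E=\{\mathrm{KL}(w\|w^\star)\le\eta\}$ has $\mathbb P^\star(\mathcal E)\ge1/2$. Step 1 and the data-processing inequality give
$$\Gamma\ge\mathbb P^\star(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2.$$
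Thus $\mathbb P(\mathcal E)\ge e^{-2\Gamma}/4$. ∎

**Proof of Theorem 3.1.** Some $i$ has $w_i^\star\ge1/N_1$. The point mass at $i$ has divergence at most $\log N_1$ from $w^\star$. Apply Lemma 3.3 to all $N_1$ point masses, keeping the total optimization and comparison error below $\log2$. ∎

**Proof of Theorem 3.2.** Suppose first that $p<25\varepsilon_1^2$, so that the dimension is bounded. The function $\log F$ is $O(1+r+\delta)$-Lipschitz on $\mathbb X$, and projection onto $\mathbb X$ is nonexpansive. Projecting a polynomial-size grid of $[-\delta,\delta]^p$ onto $\mathbb X$ and taking the best point therefore gives a $2$-approximation.

Otherwise set $\eta=\frac13\log\rho$. Then $\omega\le1.2\le e^\eta$. By Lemma 3.3 with total numerical error at most $\frac13\log2$, it suffices to list one vector $w$ with $\mathrm{KL}(w\|w^\star)\le\eta$.

If $\eta\ge\log N_1$, a point mass will do. If $\eta<\log N_1$, run Algorithm 1 independently $\lceil8e^{2\Gamma}\rceil$ times. By Proposition 3.4, some run succeeds with probability at least $1-e^{-2}$. Since $\eta\ge\frac13\log2$, we have $L=O(1)$, $\zeta\ge c$ and $\lambda\asymp\sqrt{\log\rho}$. Also $\lambda^2\le\log N_1$. Hence
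$$\Gamma=O\big(\log\Lambda+(\kappa/\sqrt{\log\rho})^q\big),$$
which gives the stated running time. ∎

## B Proofs of Section 4

**Proof of Lemma 4.5.** Let $s=1+\varepsilon_0$, and define
$$h_i=\sqrt{K^2-\|u_i\|^2},\qquad g_j=\sqrt{2K^2-\|v_j\|^2+2c_j/s^2}.$$
Note that $h_i\le K\le g_j$ for all $i,j$. In $\mathbb R^{m+2}$, take the samples
$$\text{favorable: }(u_i,\ \pm h_i,\ 1),\qquad\text{unfavorable: }(s^2v_j,\ \pm s^2g_j,\ -1).$$
Their squared norms are $K^2+1$ and $2s^4K^2+2s^2c_j+1$, respectively. We may therefore take $r=\kappa=3s^2K$.

Let $x=(z,z',z'')$ lie in the unit $\ell_q$-ball, so that $\|x\|\le1$. For an unfavorable sample $\hat x$, Lemma C.1(iii) gives
$$\varphi_0(\|x-\hat x\|)=s^2K^2+c_j-\langle v_j,z\rangle\mp g_jz'+O(1).$$
For a favorable sample $\hat x$, the distance $\|x-\hat x\|$ is within $1$ of $\sqrt{K^2+1}$. Lemma C.1(ii) gives
$$\varphi_1(\|x-\hat x\|)=\tilde\varphi\big(\sqrt{K^2+1}\big)-\langle u_i,z\rangle\mp h_iz'+O(1).$$
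Setting $\log\Theta=\tilde\varphi(\sqrt{K^2+1})-s^2K^2$, we obtain
$$F(x)\asymp\Theta\,\frac{\sum_je^{\langle v_j,z\rangle-c_j}\cosh(g_jz')}{\sum_ie^{\langle u_i,z\rangle}\cosh(h_iz')}.$$
Because $h_i\le K\le g_j$, the fraction is at least $G(z)$, with equality when $z'=0$. This proves (1). Rounding the samples to inverse-polynomial precision, and $\log\Theta$ to constant precision, affects only $C$.

Now let $q=1$, and let $\Theta_0\ge1$ be prescribed. Append $P$ coordinates. In each sample of class $y$, set the first $P_y$ of them to $1$ and the rest to $0$. Squared norms increase by $P_y$. Inner products with $x$ change by at most $\|x\|_1\le1$. The computation above therefore holds with
$$\log\Theta=\tilde\varphi\big(\sqrt{K^2+1+P_1}\big)-s^2K^2-\frac{P_0}{2s^2},$$
where $\tilde\varphi$ is now taken in dimension $p=m+2+P$.

Choose $P_1=\lceil2s^2K^2+2\log\Theta_0\rceil$. At $P_0=0$, Lemma C.1(ii) gives $\log\Theta_0\le\log\Theta\le C(P_1+\sqrt p)$. If $P$ is a sufficiently large constant multiple of $P_1+m$, this upper bound is below $P/(2s^2)$. Some integer $P_0\in[0,P]$ then gives $|\log\Theta-\log\Theta_0|\le1$. ∎

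**Proof of Proposition 4.6.** Let $\beta=\log m$, $B=3m^2$ and $y=m\beta z$. Write $l\sim k$ for adjacency. Define $G=A_0/A_1$, where
$$A_0=1+\frac1{2m}\sum_{k=1}^m\big(e^{B(y_k-\beta)}+e^{-By_k}\big),\qquad A_1=\sum_{k=1}^m\exp\Big(y_k-\sum_{l\sim k}y_l\Big).$$
This ratio has $3m+1$ terms and is $K$-bounded for $K=Bm\beta$.

Let $y$ be $\beta$ times the indicator vector of a maximum independent set. Then $\|z\|_1\le1$, $A_0\le2$ and $A_1\ge\alpha m$. This proves the upper bound.

For the lower bound, first let $y\in[0,\beta]^m$. The vertices whose exponent in $A_1$ is positive form an independent set, since two adjacent ones would satisfy $y_k>y_l>y_k$. Every exponent is at most $\beta$, so $A_1\le\alpha m+m\le2\alpha m$.

Now let $y$ be at $\ell_\infty$-distance $d$ from this cube. Moving $y$ to the cube changes each exponent of $A_1$ by at most $md$, so $A_1\le2\alpha m\,e^{md}$. Moreover,
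$$A_0\ge\max\Big\{1,\frac{e^{Bd}}{2m}\Big\}\ge e^{md-1}.$$
For $d\le1/m$, the last inequality uses the first entry of the maximum. For $d>1/m$, it uses the second entry and $(B-m)d\ge2m\ge\log(2m)$. Hence $G\ge1/(2e\alpha m)$ everywhere. ∎

**Proof of Theorem 4.1.** Zuckerman (2007) proved that, for every $\eta'>0$, it is NP-hard to distinguish $m$-vertex graphs with $\alpha\ge m^{1-\eta'}$ from those with $\alpha\le m^{\eta'}$. Take $\eta'=\eta/3$.

Proposition 4.6 and Lemma 4.5 give a simple instance of polynomial size with
$$n=6m+2,\qquad F^\star\asymp\frac{\Theta}{\alpha m}.$$
Evaluating $F$ at an $n^{1-\eta}$-approximate recourse determines $\alpha$ within a factor $O(m^{1-\eta})$. For large $m$, this is smaller than the gap $m^{1-2\eta/3}$.

For $q=1$, prescribe $\Theta=m^{3/2}$. Then $F^\star\asymp\sqrt m/\alpha$. For large $m$, this is at most $n^{-1/2+\eta}$ in the first case and at least $n^{1/2-\eta}$ in the second. ∎

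**Proof of Proposition 4.7.** *Sampling tests.* A test is a sequence of $t$ clauses, each drawn uniformly among those whose scope is disjoint from all earlier scopes. At most $3Dt\le\gamma M/2$ clauses are excluded at any step. An assignment passes a test if it satisfies all $t$ clauses. Put $\nu=e^{-\gamma t/2}$, and draw $H=\lceil6m/\nu\rceil$ independent tests. Let $S_h$ be the set of $3t$ variables in the scopes of test $h$.

Suppose that every assignment violates at least $\gamma M$ clauses. For a fixed assignment, each step picks a violated clause with conditional probability at least $\gamma/2$. The assignment therefore passes a test with probability at most $\nu$. By the Chernoff bound, it passes more than $2\nu H$ tests with probability at most $e^{-\nu H/3}\le e^{-2m}$. A union bound over the $2^m$ assignments shows that, with probability at least $1-e^{-m}$,
$$\text{every assignment passes at most }2\nu H\text{ tests}.\tag{6}$$

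*The ratio.* Fix a constant $\beta\ge1$ with $3e^{-2\beta}\le\gamma/8$, and put $y=\beta m^{1/q}z$. Encode truth values by $\pm1$. Let
$$E_h=\prod_{k\in S_h}2\cosh y_k,\qquad\bar E=(2\cosh\beta)^{3t}.$$
Define $G=A_0/A_1$, where
$$A_0=\sum_{h=1}^H\Big(1+\frac{E_h^2}{\bar E^2}\Big),\qquad A_1=\sum_{h=1}^H\ \sum_{\substack{\chi\in\{\pm1\}^{S_h}\\\chi\text{ passes test }h}}e^{\langle\chi,y\rangle}.$$
Expand $E_h^2=\sum_{\chi,\chi'\in\{\pm1\}^{S_h}}e^{\langle\chi+\chi',y\rangle}$. This shows that $G$ has $me^{O(t)}$ terms, whose exponent vectors have norm at most $K=2\sqrt{3t}\,\beta m^{1/q}$. The offsets are $0$ and $2\log\bar E\le12t\beta\le K^2$. So $G$ is $K$-bounded.

Draw a random assignment $\chi\in\{\pm1\}^m$ with probability proportional to $e^{\langle\chi,y\rangle}$. Its coordinates are independent. If $\pi_h$ denotes the probability that it passes test $h$, then
$$A_1=\sum_h\pi_hE_h.$$

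*Satisfiable case.* Let $y$ be $\beta$ times a satisfying assignment. Then $\|z\|_q=1$ and $E_h=\bar E$ for all $h$. Also $\pi_h\ge(1+e^{-2\beta})^{-3t}\ge e^{-\gamma t/8}$. Hence $G(z)\le2e^{\gamma t/8}/\bar E$.

*Unsatisfiable case.* Assume (6). For every $y\in\mathbb R^m$, averaging (6) over $\chi$ gives $\sum_h\pi_h^2\le\sum_h\pi_h\le2\nu H$. The Cauchy–Schwarz and AM–GM inequalities give
$$A_1\le\Big(2\nu H\sum_hE_h^2\Big)^{1/2},\qquad A_0\ge\frac2{\bar E}\Big(H\sum_hE_h^2\Big)^{1/2}.$$
Hence $G\ge\sqrt{2/\nu}\,/\bar E=\sqrt2\,e^{\gamma t/4}/\bar E$. ∎

**Proof of Theorem 4.3.** The reduction of Papadimitriou and Yannakakis (1991) bounds the number of occurrences of each variable. It has linear size and preserves satisfiability and a constant gap. We apply it and then fill short scopes with fresh dummy variables. After changing the constants in Hypothesis 4.2, we may thus assume that the formula has the form required by Proposition 4.7, with $M\ge m/3$.

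Set $T=C_1m$, $\rho=\rho(T)$ and $t=\lceil C_2\log\rho\rceil$, for integers $C_1,C_2$ chosen below. Since $t=o(m)$, Proposition 4.7 applies for large $m$. Together with Lemma 4.5, it produces in time $2^{o(m)}$ a simple instance with
$$\Lambda=2^{o(m)},\qquad\kappa=O(\sqrt t\,m^{1/q}).$$

The bounds on $F^\star$ in the satisfiable and unsatisfiable cases are known numbers. Their ratio is at least a positive constant times $e^{\gamma t/8}$. Choose $C_2$ so that this ratio exceeds $10\rho$ for all $\rho\ge2$. Evaluating $F$ within a factor $2$ at a $\rho$-approximate recourse then distinguishes the two cases.

Since $t\le(C_2+2)\log\rho$, we have $(\kappa/\sqrt{\log\rho})^q\le C'm$, where $C'$ depends on neither $C_1$ nor the function $\rho$. Choose $C_1\ge C'$, so that the instance satisfies the condition of the theorem. An algorithm as in the statement would then distinguish the two cases, with bounded error, in time $2^{cC_1m+o(m)}$. For $c<c_0/C_1$, this contradicts Hypothesis 4.2. ∎

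**Proof of Corollary 4.4.** The first claim follows from Theorem 3.2.

For the second, we may assume that $\rho$ is an integer. Suppose that an algorithm runs in time $\Lambda^b$ on the stated class. Take an input of Theorem 4.3 with the constant function $\rho$, and repeat every sample $\lceil2^{cT/(2b)}\rceil$ times. This changes neither $F$ nor $\kappa$.

The new size $\Lambda'$ satisfies $\log\Lambda'=\Omega(T)$, while $\kappa^q=O(T)$. For large $T$, the new instance therefore belongs to the class. It is solved in time $2^{cT/2}\mathrm{poly}(\Lambda)$, which contradicts Theorem 4.3. ∎

## C Auxiliary Results

**Lemma C.1** (Likelihood profiles). *Let $s=1+\varepsilon_0$.*

*(i) For every $\hat x$, the function $x\mapsto\|x\|^2/2-\varphi_0(\|x-\hat x\|)$ is convex.*

*(ii) The function $\psi$ is convex, nondecreasing and $\varepsilon_1$-Lipschitz. For $t\ge0$,*
$$0\le\psi(t)\le\varepsilon_1t+\varepsilon_1^2/2+\varepsilon_1\sqrt p,\qquad\tilde\varphi(t)\le\varphi_1(t)\le\tilde\varphi(t)+\log\omega.$$

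*(iii) For $t\ge0$, we have $-\varepsilon_0s^3/2\le\varphi_0(t)-t^2/(2s^2)\le\log s$.*

**Proof.** (i) We have $\min_{\|\mu\|=a}\|x-\hat x-\mu\|^2=(\|x-\hat x\|-a)^2$. The function in question is therefore the maximum of
$$\frac{\|x\|^2}2-\frac{\|x-\hat x-\mu\|^2}{2d^2}-\log d$$
over all $(\mu,d)$ with $d\ge1$ and $\|\mu\|^2+(d-1)^2\le\varepsilon_0^2$. Each of these quadratics is convex because $d\ge1$.

(ii) The function $\psi$ is a maximum of affine functions with slopes in $[0,\varepsilon_1]$. Their intercepts are nonnegative, and they are at most $\varepsilon_1^2/2+\varepsilon_1\sqrt p$ because $\log(1+u)\le u$. This proves the claims about $\psi$.

Restricting to $d=1$ gives $\tilde\varphi\le\varphi_1$. Conversely, every feasible pair $(a,d)$ has $d\le\omega$, and $(a,1)$ is also feasible. Replacing $d$ by $1$ lowers the first term of the objective by at most $\log\omega$ and does not lower the other two.

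(iii) The choice $(a,d)=(0,s)$ gives the upper bound. For the lower bound, take a feasible pair $(a,d)$ and put $u=s-d\in[0,\varepsilon_0]$. Then $a^2\le\varepsilon_0^2-(\varepsilon_0-u)^2\le2\varepsilon_0u$. By convexity, $1/(2d^2)\ge1/(2s^2)+u/s^3$. Using $d\ge1$, we obtain
$$\log d+\frac{(t-a)^2}{2d^2}\ge\frac{t^2}{2d^2}-ta\ge\frac{t^2}{2s^2}+\frac{t^2u}{s^3}-t\sqrt{2\varepsilon_0u}\ge\frac{t^2}{2s^2}-\frac{\varepsilon_0s^3}2.$$
The last step minimizes a quadratic in $t\sqrt u$. ∎
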